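# Limits of Learning in Polyhedral Games via Inexact Best Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarti, Farina, and Kroer obtain fast learning in polyhedral games from a linear minimization oracle, which they identify with a best-response oracle. We show how much is lost when the oracle can only respond to strategies. We consider methods that play, and request responses to, mixtures of previously found strategies. The initial profile and the oracle's additive errors, of size at most $\tau$, are worst-case.

In general-sum games of dimension $d$, and for $1/\mathrm{poly}(d)\le\epsilon\le 1/4$, we determine up to logarithmic factors the largest error that permits an $\epsilon$-coarse correlated equilibrium in polynomially many rounds: it is $\epsilon/d$. Above this level, every such method needs $2^{\Omega((\tau d/\epsilon)^{1/7})}$ rounds, even if it knows the game and makes unlimited calls per round. A logarithmic factor below it, $O(d\log(d/\epsilon))$ rounds suffice, which for $\epsilon\le1/d$ is optimal even with exact oracles. With a linear minimization oracle, by contrast, a known two-player game is solved in one round at error $\tau=\epsilon/12$. We also construct zero-sum perfect-information games with chance and at most $S$ nodes in which error $S^{-1/2+\kappa}$, for any fixed $\kappa\in(0,1/2)$, keeps the duality gap near its maximum for $2^{S^{\Omega(1)}}$ rounds.

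## 1 Introduction

Many algorithms for large games reach the strategy sets only through a routine that computes best responses. Fictitious play [Brown, 1951] responds to the average of past play. Double oracle [McMahan et al., 2003] responds to an equilibrium of the strategies found so far. Policy-space response oracles (PSRO) [Lanctot et al., 2017] allow any rule, or *meta-solver*, for choosing the mixture. In large applications the routine is a reinforcement learner, so its answers are approximate.

Chakrabarti et al. [2024] give strong guarantees for oracle-based learning in polyhedral games. Their algorithm, AFW-ROMD, makes $O(\log t)$ calls in round $t$. It has constant social regret and linear last-iterate convergence in zero-sum games, and $O(T^{1/4})$ individual regret in general-sum games. They treat best-response oracles (BROs) and linear minimization oracles (LMOs) as the same object. However, their queries are gradients of a proximal objective, and such a gradient need not be the loss vector of any opponent strategy. A routine that trains against a population of opponents cannot answer these queries.

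We ask whether comparable guarantees can be had from a BRO in this literal sense. The answer depends on the oracle's accuracy, and the accuracy required grows with the dimension. Table 1 summarizes the results.

| Oracle | Error $\tau$ | Games | Rounds to an $\epsilon$-equilibrium |
|---|---|---|---|
| LMO | $\epsilon/12$ | two-player, known | $1$ (Proposition 1) |
| BRO | $0$ | zero-sum | $\Omega(d\log(1/\epsilon))$ (Theorem 5) |
| BRO | $c\epsilon/(d\log(d/\epsilon))$ | general-sum | $O(d\log(d/\epsilon))$ (Theorem 6) |
| BRO | $C\epsilon/d\le\tau\le\epsilon$ | two-player general-sum | $2^{\Omega((\tau d/\epsilon)^{1/7})}$ (Corollary 1) |
| BRO | $S^{-1/2+\kappa}$ | zero-sum trees, $S$ nodes | $2^{S^{\Omega(1)}}$ (Theorem 4) |

*Table 1: Worst-case round complexity in the model of Section 2.2. Here $c$ and $C$ are absolute constants.*

### 1.1 Contributions

Our main result locates the accuracy that a BRO must have.

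**Theorem 1** (Informal; see Corollary 1 and Theorem 6). *Let $1/\mathrm{poly}(d)\le\epsilon\le1/4$. For methods that mix previously found strategies, the worst-case number of rounds to an $\epsilon$-coarse correlated equilibrium of a general-sum game is*

- *$O(d\log d)$ when $\tau\le c\epsilon/(d\log d)$ for a suitable constant $c$;*
- *superpolynomial in $d$ when $\tau\ge\epsilon(\log d)^8/d$.*

A natural route to a lower bound is to approximate the game "name the larger number" entrywise by a low-rank matrix. This route stops at error about $1/\sqrt d$. Differences of consecutive rows of the approximation form a perturbed identity matrix, which has large rank [Alon, 2009].

We reach $1/d$ by allowing errors much larger than $\tau$, provided that they never hurt the responder. A strategy in our game records the numbers that it has passed over and keeps the favorable errors attached to them. An online allocation on an expander stops these errors from piling up against any one opponent.

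For larger errors, the obstruction appears in a very simple class of games.

**Theorem 2** (Informal; see Theorem 4). *There are zero-sum perfect-information games with one chance move and at most $S$ nodes in which BROs of error $\tau=S^{-1/2+\kappa}$ keep the duality gap of every such method at least $2-2\tau$ for $2^{S^{\Omega(1)}}$ rounds.*

We do not determine the threshold for zero-sum games. For constant $\epsilon$, our results place it between $1/(d\log d)$ and $d^{-1/2+o(1)}$, up to constants.

### 1.2 Related Work

**Lower bounds for double oracle.** The closest work is by Zhang and Sandholm [2024]. They prove exponential lower bounds for double oracle by encoding bigger-number games as compact stochastic games, and all of our constructions start from the bigger-number idea. Proposition 3.9 of [IMS, 2026] extends the bigger-number bound to every meta-solver. Those games have exponentially large dimension when written as polyhedral games. The zero-sum tree of Zhang and Sandholm has small dimension, but it needs adversarially chosen meta-equilibria, and they note that a small change to the algorithm defeats it. To our knowledge, ours are the first lower bounds that are superpolynomial in the dimension and hold for every meta-solver.

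**Other results on best responses.** Hazan and Koren [2016] prove oracle lower bounds for unstructured games that are polynomial in the number of actions. Assos et al. [2023] bound the iterations of double-oracle variants through threshold dimensions, with exponential dependence on Littlestone-type dimensions. The slow examples of Daskalakis and Pan [2014] and Abernethy et al. [2026] are specific to fictitious play.

**Learning with linear optimization oracles.** For online convex optimization with one exact LMO call per round, the optimal dimension-free regret is $\Theta(T^{3/4})$ [Aggarwal, 2026; Weibel et al., 2026]. Kakade et al. [2009] learn with approximation oracles, but their queries are not limited to mixtures of observed losses.

**Techniques.** Our allocation rule is the exponential-potential rule of Aspnes et al. [1997]. Using expanders to replace a quadratic space bound by a linear one is an idea of Buhrman et al. [2002]. Our game tree is a randomized protocol for greater-than in the style of Nisan [1993] and Feige et al. [1994], with its randomness reduced as in Newman [1991]. The upper bound adapts the inscribed ellipsoid method of Tarasov et al. [1988]. It turns approximate answers into a dominating mixture, as do Carr and Vempala [2002], and reads an equilibrium from the cuts, as do Papadimitriou and Roughgarden [2008].

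## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

### 2.1 Game-Theoretic Notions

A polyhedral game has $N$ players with strategy polytopes $\mathcal X_i\subset\mathbb R^{d_i}$ and multilinear utilities $u_i:\prod_j\mathcal X_j\to[-1,1]$. Its *dimension* is $d=\sum_i d_i$. Extensive-form games with perfect recall are polyhedral through the sequence form, with dimension at most linear in the number of nodes.

We assume that strategies and utility gradients have coordinates in $[-1,1]$. A change of basis always achieves this. Choose a basis of $\operatorname{span}\mathcal X_i$ from $\mathcal X_i$ with maximum absolute determinant. Cramer's rule then bounds the coordinates of strategies, and the coordinates of gradients are utilities.

For a finitely supported distribution $\mu$ over profiles, let
$$\mathrm{gain}_i(\mu)=\max_{x_i'\in\mathcal X_i}\ \mathbb E_{x\sim\mu}\big[u_i(x_i',x_{-i})-u_i(x)\big].$$
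The distribution is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if every gain is at most $\epsilon$. Player $i$'s regret after $T$ rounds is $T$ times the gain under the empirical distribution of play. The *social regret* is the sum of the regrets. In a two-player zero-sum game, the two gains sum to the duality gap of the mean strategies.

### 2.2 Oracles and Best-Response Methods

**Definition 1.** A *$\tau$-BRO* for Player $i$ takes a finitely supported distribution $\mu$ over profiles. It returns a point of $\mathcal X_i$ that maximizes $\mathbb E_{x\sim\mu}\,u_i(\cdot,x_{-i})$ up to additive error $\tau$.

A *$\tau$-LMO* takes any vector $c$ with $|\langle c,\cdot\rangle|\le1$ on $\mathcal X_i$. It returns a point of $\mathcal X_i$ that optimizes $\langle c,\cdot\rangle$ up to additive error $\tau$.

**Definition 2.** A *best-response method* is given an initial profile $x^{(0)}$ and sets $\mathcal P_i^{(0)}=\{x_i^{(0)}\}$. In round $t$ it makes finitely many adaptive BRO calls on distributions supported on $\prod_j\mathcal P_j^{(t-1)}$. The set $\mathcal P_i^{(t)}$ is the convex hull of $\mathcal P_i^{(t-1)}$ and the answers for Player $i$. Anything played or output in round $t$ is supported on $\prod_j\mathcal P_j^{(t)}$.

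This covers fictitious play with any nonnegative weights, double oracle, and PSRO with any meta-solver. It excludes methods that perturb the payoffs given to the oracle or recombine strategies inside a game tree.

Our lower bounds allow the method to know the game, to randomize, and to use unlimited computation. They also bound the total number of calls, since $T$ adaptive calls fit into $T$ rounds. An *instance* consists of a game, an initial profile, and the oracles.

## 3 New Lower Bounds for Best-Response Methods

The proofs for this section are in Appendices A to C.

### 3.1 General-Sum Games

**Theorem 3.** *For every integer $k\ge1$ and every $\tau\in(0,1/2]$, there is a symmetric two-player instance of dimension $O(k^7/\tau)$ with $\tau$-BROs that has the following property. For every best-response method and every $T<2^k$, every distribution $\mu$ on $\mathcal P_1^{(T)}\times\mathcal P_2^{(T)}$ satisfies*
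$$\mathrm{gain}_1(\mu)+\mathrm{gain}_2(\mu)>1/2 .$$
*In particular, the social regret is at least $T/2$.*

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $0<\epsilon\le1/4$ and $C\epsilon/d\le\tau\le\epsilon$. On some two-player instance of dimension at most $d$ with $\tau$-BROs, every best-response method needs at least $2^{c(\tau d/\epsilon)^{1/7}}$ rounds to output an $\epsilon$-CCE.*

To obtain the corollary, apply Theorem 3 with error $\tau/(4\epsilon)$ and the largest $k$ that fits in dimension $d$. Then multiply the utilities by $4\epsilon$.

The dimension is linear in $1/\tau$ because the number of bins in the next lemma is linear in $K$.

**Lemma 1.** *Let $k,K\ge1$ be integers, let $V$ be a set with $|V|\le2^{k+1}$, and let $b=16K(k+3)$. There are sets $R_v\subseteq[b]$ for $v\in V$, and a deterministic online rule, with the following property. Given at most $K$ distinct elements of $V$ one at a time, the rule irrevocably assigns each element $v$ a bin $h_v\in R_v$. For every $w\in V$, at most $4(k+2)$ of the given elements have their bin in $R_w$.*

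### 3.2 Zero-Sum Game Trees

**Theorem 4.** *For every $c\in(0,1]$ there is a constant $C$ such that the following holds for every power of two $k\ge2$ and every $\tau\in(0,1)$. There is an instance with $\tau$-BROs whose game is a two-player zero-sum perfect-information tree, with one chance move and at most $Ck^C\tau^{-2-c}$ nodes. For every best-response method and every $T\le2^k-2$, every profile in $\mathcal P_1^{(T)}\times\mathcal P_2^{(T)}$ has duality gap at least $2-2\tau$.*

For $\tau=S^{-1/2+\kappa}$ with fixed $\kappa\in(0,1/2)$, take $c=2\kappa$. Then $\tau^{-2-c}\le S^{1-\kappa}$, so a tree with at most $S$ nodes accommodates $k=S^{\Omega(1)}$.

### 3.3 Exact Oracles

**Theorem 5.** *For all integers $m,L\ge1$ there is a zero-sum game of dimension at most $6m+8$, with an initial profile, such that the following holds for all exact BROs. For every best-response method and every $T\le mL-2$, every profile in $\mathcal P_1^{(T)}\times\mathcal P_2^{(T)}$ has duality gap at least $2\cdot24^{-2L}$.*

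*Hence, for $d$ and $1/\epsilon$ larger than absolute constants, gap $\epsilon$ requires $\Omega(d\log(1/\epsilon))$ rounds.*

The constant regret of AFW-ROMD depends only on the diameters of the strategy sets and the norm of the payoff matrix. Remark 1 in Appendix C gives games in which that bound is polylogarithmic in $d$, while every best-response method incurs regret $\Omega(d)$ with exact oracles.

## 4 Approximate Inscribed Ellipsoids using Best Responses

We now show that the accuracy in Corollary 1 and the number of rounds in Theorem 5 are nearly the best possible. The proofs are in Appendix D.

The first lemma describes what an inexact oracle can certify on a restricted set $F$ of queries. For a compact convex set $\mathcal Z\subset\mathbb R^n$, write $\sigma(g)=\max_{z\in\mathcal Z}\langle g,z\rangle$.

**Lemma 2.** *Let $F\subset\mathbb R^n$ be nonempty, compact, and convex, with $|\langle g,z\rangle|\le B$ on $F\times\mathcal Z$. Let $\gamma:F\to[-B,B]$ be continuous and concave, and let $0<\tau\le B$. Suppose that an oracle maps each $g\in F$ to some $z\in\mathcal Z$ with $\langle g,z\rangle\ge\sigma(g)-\tau$. Then $O(n\log(5B/\tau))$ calls produce one of the following:*

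*(a) a point $g\in F$ with $\sigma(g)<\gamma(g)$;*

*(b) answers $z_1,\dots,z_l$ with $\max_j\langle g,z_j\rangle\ge\gamma(g)-3\tau$ for all $g\in F$.*

An ellipsoid is a set $\{z+Qw:\|w\|\le1\}$ with $Q$ symmetric positive definite. Its *center* is $z$, its *radius* is $\|Q\|$, and its *size* is $\det Q$. We use the following form of the volume estimate of Tarasov et al. [1988].

**Lemma 3.** *Let $E$ and $E'$ be ellipsoids such that the center of $E$ is not in $E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid, centered at the midpoint of the two centers, of size at least $1.03\sqrt{\operatorname{size}(E)\operatorname{size}(E')}$.*

Let $n=d+N$. Let $\iota_i(x_i)\in\mathbb R^n$ have $(1,x_i)$ in block $i$ and zeros elsewhere, and put $\mathcal Z=\operatorname{conv}\bigcup_i\iota_i(\mathcal X_i)$. For a profile $x$, let $f(x)$ have $(-u_i(x),\nabla_{x_i}u_i(x))$ in block $i$. Both $\mathcal Z$ and $f(x)$ lie in $[-1,1]^n$, and
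$$\langle f(x),\iota_i(x_i')\rangle=u_i(x_i',x_{-i})-u_i(x).\tag{1}$$
Thus $g=\mathbb E_{x\sim\mu} f(x)$ satisfies $\sigma(g)=\max_i\mathrm{gain}_i(\mu)$. Calling each player's BRO on $\mu$ and keeping the best answer implements the oracle of Lemma 2 at $g$.

Let $T$ be the least positive integer with $1.03^T\ge2\,(4n(T+1)/\epsilon)^n$, so that $T=O(n\log(n/\epsilon))$. Set
$$\tau=\frac{\epsilon}{12T},\qquad \rho_t=(T+1-t)\sqrt n,\qquad s_t=2\rho_0^{\,n}\cdot1.03^{-t}.$$
An ellipsoid is *$t$-admissible* for a finite set $\mathcal F$ if it has radius at most $\rho_t$, has size at least $s_t$, and lies in $\{w:\langle f,w\rangle\ge3\tau t\text{ for all }f\in\mathcal F\}$.

**Algorithm 1.** Start with $\mathcal F_0=\{f(x^{(0)})\}$. For $t=0,\dots,T-1$:

1. Let $G$ be the set of points of $[-1,1]^n$ that are centers of $(t+1)$-admissible ellipsoids for $\mathcal F_t$.
2. If $G\neq\emptyset$, apply Lemma 2 with $F=\operatorname{conv}\mathcal F_t$ and $\gamma(g)=\min_{z'\in G}\langle g,z'\rangle$.
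3. If $G=\emptyset$ or the outcome is (a), set $\mathcal F_{t+1}=\mathcal F_t$.
4. If the outcome is (b), choose $z$ in the convex hull of the answers and $z'\in G$ such that $\langle f,z-z'\rangle\ge-3\tau$ for all $f\in\mathcal F_t$. Write $z=\sum_i\lambda_i\iota_i(x_i)$ with $x_i\in\mathcal P_i^{(t+1)}$, and set $\mathcal F_{t+1}=\mathcal F_t\cup\{f(x)\}$.

Finally, apply Lemma 2 with $F=\operatorname{conv}\mathcal F_T$ and $\gamma\equiv\epsilon$. Output the distribution that represents the point $g$ of outcome (a).

**Theorem 6.** *Let $\epsilon\in(0,1/2]$. In every polyhedral game, if the BROs have error at most $\epsilon/(12T)=\Omega\big(\epsilon/(d\log(d/\epsilon))\big)$, then Algorithm 1 is a best-response method that outputs an $\epsilon$-CCE. It uses $O(d\log(d/\epsilon))$ rounds, with $O(d\log(d/\epsilon))$ calls per player in each round. Apart from the oracles, it needs only the utility gradients at the profiles that it constructs.*

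The algorithm is centralized, and we make no claim about its arithmetic cost. Lemma 2 also shows that the lower bounds of Section 3 disappear when the queries are unrestricted.

**Proposition 1.** *Suppose that the game is known and that each player has a $\tau$-LMO with $\tau\in(0,1]$. Then one round of $O(d\log(5/\tau))$ calls yields mixtures of the answers that form a $6N\tau$-Nash equilibrium.*

## 5 Conclusions

The fast rates of Chakrabarti et al. depend on queries that are not mixtures of observed losses. For methods confined to such mixtures, $\Theta(d\log(1/\epsilon))$ rounds are needed and sufficient when $\epsilon\le1/d$ and the oracles are accurate enough. In general-sum games with $\epsilon\ge1/\mathrm{poly}(d)$, the tolerable error is $\epsilon/d$ up to logarithmic factors. The exact threshold for zero-sum games and the best exponent in Corollary 1 remain open.

## A General-Sum Lower Bound Proofs

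### A.1 Proof of Lemma 1

Let $m=k+3$, and let $R_v$ be the set of values of $m$ independent uniform draws from $[b]$. Fix $U\subseteq V$ with $1\le|U|=q\le K$. If $|\bigcup_{v\in U}R_v|<qm/2$, then more than half of the $qm$ draws repeat an earlier value. Given the earlier draws, each does so with probability at most $Km/b=1/16$. This event therefore has probability at most $2^{qm}16^{-qm/2}=2^{-qm}$.

Since $\sum_{q\ge1}|V|^q2^{-qm}\le\sum_{q\ge1}4^{-q}<1$, we can fix sets with $|R_v|\le m$ and
$$\Big|\bigcup_{v\in U}R_v\Big|\ge\frac{m|U|}{2}\qquad\text{whenever }|U|\le K.\tag{2}$$

Let $L_w$ be the number of elements assigned so far to bins in $R_w$. Define a potential and bin prices by
$$\Phi=\sum_{w\in V}(5/4)^{L_w},\qquad \pi(h)=\sum_{w:\,h\in R_w}(5/4)^{L_w}.$$
The rule assigns $v$ to the cheapest bin of $R_v$, breaking ties by index. This raises $\Phi$ by a quarter of that bin's price.

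Let $U$ be the set of elements given, and let $\Phi^*$ and $\pi^*$ be the final values. Prices never fall, so
$$\Phi^*\le|V|+\frac14\sum_{v\in U}\min_{h\in R_v}\pi^*(h).$$
For $\theta>0$, apply (2) to those $v\in U$ all of whose bins have final price above $\theta$. Their number is at most $\frac2m|\{h:\pi^*(h)>\theta\}|$. Integrating over $\theta$ gives
$$\sum_{v\in U}\min_{h\in R_v}\pi^*(h)\le\frac2m\sum_h\pi^*(h)\le2\Phi^*,$$
where the last step uses $|R_w|\le m$. Hence $\Phi^*\le2|V|\le2^{k+2}$, and $L_w\le(k+2)/\log_2(5/4)\le4(k+2)$. ∎

### A.2 Proof of Theorem 3

**Intervals.** Let $V$ be the set of dyadic intervals of $\{0,\dots,2^k-1\}$. For $0\le a<2^k$, let $\mathcal C(a)$ consist of the maximal dyadic intervals contained in $\{a,\dots,2^k-1\}$. They partition that set, and there are at most $k$ of them.

Put $r=\lfloor1/(4\tau)\rfloor+1$, and apply Lemma 1 with $K=rk$.

Let $\eta=1/(32(k+2)^2)$ and $p=\lceil4(k+2)/\eta^2\rceil$. Fix unit vectors $g_v\in\mathbb R^p$, for $v\in V$, with $|\langle g_v,g_w\rangle|\le\eta$ whenever $v\ne w$. Random vectors in $\{\pm p^{-1/2}\}^p$ have this property with positive probability. Indeed, by Hoeffding's inequality each of the fewer than $2^{2k+1}$ pairs fails with probability at most $2e^{-2(k+2)}$.

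**Strategies.** A pure strategy is a *chain* $\alpha=(a_1,\dots,a_q)$ of integers with $2^k>a_1>\dots>a_q\ge0$ and length $|\alpha|=q\le r$. Its *level* is $\operatorname{lev}\alpha=a_q$. The empty chain has level $2^k$.

Give the intervals of $\mathcal C(a_1),\dots,\mathcal C(a_q)$ to the rule of Lemma 1, in this order and from left to right within each set, skipping repetitions. Let $U(\alpha)$ be the set of these intervals, and let $h_v$ be the bin assigned to $v$. The bin depends on $\alpha$, but it does not change when $\alpha$ is extended.

Call $v\in U(\alpha)$ *active* if $v\in\mathcal C(a_q)$, and *retired* otherwise. For $0\le i\le2^k$ define
$$e_\alpha(v,w)=\begin{cases}\eta-\langle g_v,g_w\rangle&\text{if $v$ is active},\\2\eta&\text{if $v$ is retired},\end{cases}$$
$$W(\alpha,i)=1+\sum_{w\in V:\,i\in w}\ \ \sum_{v\in U(\alpha):\,h_v\in R_w}e_\alpha(v,w).$$
If $v\neq w$, then $0\le e_\alpha(v,w)\le2\eta$. Also, $W(\alpha,i)=1$ if $\alpha$ is empty or $i=2^k$.

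**Lemma 4.** *Let $0\le i<2^k$.*

*(i) $0\le W(\alpha,i)-\mathbb 1[i<\operatorname{lev}\alpha]\le1/4$.*

*(ii) If $|\alpha|<r$ and $i<a<\operatorname{lev}\alpha$, then the chain $\alpha'$ obtained by appending $a$ satisfies $W(\alpha',i)\ge W(\alpha,i)$.*

*Proof.* (i) The point $i$ lies in $k+1$ intervals $w$. By Lemma 1, the double sum has at most $4(k+2)^2$ terms. If $i\ge\operatorname{lev}\alpha$, exactly one active interval $v$ contains $i$. Since $h_v\in R_v$, the term with $w=v$ is present, and it equals $\eta-1$. If $i<\operatorname{lev}\alpha$, there is no such term. All other terms lie in $[0,2\eta]$, and $4(k+2)^2\cdot2\eta=1/4$.

(ii) No interval of $U(\alpha')$ contains $i$, so every term has $v\ne w$. Terms of newly added intervals are therefore nonnegative. A term whose interval passes from active to retired rises to $2\eta$. A retired interval stays retired, because its parent is contained in $\{\operatorname{lev}\alpha,\dots,2^k-1\}$, and hence in $\{a,\dots,2^k-1\}$. The remaining terms do not change. ∎

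**The game.** A player who uses $\alpha$ against $\beta$ receives
$$u(\alpha,\beta)=W(\alpha,\operatorname{lev}\beta)-\tau|\alpha|-\tfrac14 .$$
Since $1/4<r\tau\le3/4$, all utilities lie in $[-1,1]$. The empty chain always receives $3/4$. A chain of length $r$ always receives less than $3/4$.

We can write $u(\alpha,\beta)=\langle\phi(\alpha),\psi(\operatorname{lev}\beta)\rangle$ in dimension $1+b(1+p)$. The first coordinates of $\phi(\alpha)$ and $\psi(i)$ are $3/4-\tau|\alpha|$ and $1$. For each bin $h$ there is a block
$$\phi_h(\alpha)=\sum_{v\text{ active},\ h_v=h}(\eta,-g_v)+\sum_{v\text{ retired},\ h_v=h}(2\eta,0),\qquad\psi_h(i)=\sum_{w\ni i,\ h\in R_w}(1,g_w).$$
Represent $\alpha$ by the point $(\phi(\alpha),\psi(\operatorname{lev}\alpha))$, and give both players the convex hull of these points. The utilities are then bilinear. Since $b=O(k^2/\tau)$ and $p=O(k^5)$, the dimension is $O(k^7/\tau)$.

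**The oracles.** Let $H_t$ be the convex hull of the chains of level at most $t$. Both players start at the chain $(0)$.

Given a query, let $t$ be the least index such that all opponent strategies in its support lie in $H_t$. Let $\alpha$ be a chain that is an exact best response, chosen by a fixed rule. If $\operatorname{lev}\alpha\le t+1$, return $\alpha$. Otherwise, return $\alpha$ with $t+1$ appended.

The second answer is a valid chain, because an exact best response has length less than $r$. The opponent mixes only over levels $i\le t$, so by Lemma 4(ii) appending loses at most $\tau$. This defines a $\tau$-BRO, and by induction $\mathcal P_1^{(t)},\mathcal P_2^{(t)}\subseteq H_t$.

**The gains.** For $T<2^k$, the set $H_T$ consists of mixtures of nonempty chains. For two such chains, Lemma 4(i) gives
$$u(\alpha,\beta)+u(\beta,\alpha)\le\mathbb 1[\operatorname{lev}\alpha\ne\operatorname{lev}\beta]-2\tau<1 .$$
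By bilinearity, the expected utilities under $\mu$ sum to less than $1$. Each player can obtain $3/4$ by deviating to the empty chain. The gains therefore sum to more than $1/2$. ∎

## B Proof of Theorem 4

Let $k=2^h$, and let $H$ denote binary entropy. Fix an integer $s\ge5$ such that $\theta=H(2/s)$ satisfies $(1+\theta)/(1-\theta)\le1+c$. Put
$$M=\left\lceil\frac{sh+\log_2(4/\tau)}{1-\theta}\right\rceil\ge s .$$

**A protocol.** Players 1 and 2 hold $k$-bit numbers $a$ and $a'$, written with the most significant bit first. They maintain a stack of dyadic intervals $(l,l']$ of bit positions, initially containing only $(0,k]$.

In each of $M$ steps, let $(l,l']$ be the top interval, and draw a fresh, public, uniformly random subset of $[k]$. Player 1 announces the parity of the bits of $a$ at those positions of the subset that are at most $l$. Player 2 announces whether the same parity of $a'$ agrees. The stack changes as follows.

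- After a disagreement, the top interval is removed.
- After $s$ agreements at an interval of length greater than one, it is replaced by its two halves, with the right half on top.

If the stack empties, the outcome is $0$. Otherwise, after $M$ steps, Player 1 announces the bit of $a$ at the right endpoint of the top interval. The outcome is $+1$ if that bit is $1$, and $-1$ if it is $0$.

Whatever the players announce, there are at most $M/s$ splits, and hence at most $1+M/s\le2M/s$ disagreements. The number of binary strings of any fixed length at most $M$ with at most $2M/s$ ones is at most
$$\sum_{j\le2M/s}\binom Mj\le2^{\theta M}.\tag{3}$$

**Correctness.** Suppose that $a\ne a'$, and let $j^*$ be the first position where they differ. A step with $l<j^*$ always agrees. A step with $l\ge j^*$ disagrees with probability $1/2$, given the past. Call a step of the second kind *wasted*.

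By induction, the stack always holds an interval containing $j^*$, and every interval above it has $l\ge j^*$. If $\{j^*\}$ reaches the top, it stays there, and the outcome is $\operatorname{sgn}(a-a')$. Before that happens, at most $sh$ steps are not wasted.

An error therefore requires at least $M-sh$ wasted steps, with at most $2M/s$ disagreements among the first $M-sh$ of them. The results of wasted steps, padded with fresh coin flips if necessary, are independent fair bits. By (3), the error probability is at most $2^{\theta M-(M-sh)}\le\tau/4$.

Draw $L=\lceil18k/\tau\rceil$ independent seeds for the public randomness. For a fixed pair $a\ne a'$, the Chernoff bound shows that more than $L\tau/2$ seeds err with probability at most $e^{-L\tau/12}<4^{-k}$. We can thus fix a list of $L$ seeds of which at most a $\tau/2$ fraction errs on each pair.

**The game.** Chance picks a seed uniformly from the list and reveals it. The players then make the protocol's announcements in public, choosing them freely. The outcome is Player 1's utility.

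By (3), each seed has at most $2^{j+\theta M}$ transcripts of $j$ steps. The number of nodes is therefore
$$O\big(L\,2^{(1+\theta)M}\big)=O\big((k/\tau)(4k^s/\tau)^{1+c}\big)=O\big(k^{2s+1}\tau^{-2-c}\big).$$

Let $x_a$ and $y_{a'}$ be the pure strategies that follow the protocol with inputs $a$ and $a'$. Then $u_1(x_a,y_{a'})\ge1-\tau$ if $a>a'$, and $u_2(x_a,y_{a'})\ge1-\tau$ if $a<a'$.

**The oracles.** Start at $(x_0,y_0)$. Suppose that Player 2's strategies in a query lie in $\operatorname{conv}\{y_0,\dots,y_t\}$ for some $t\le2^k-2$. Player 1's oracle then returns $x_{t+1}$ for the least such $t$. This answer earns at least $1-\tau$, and no strategy earns more than $1$. All other queries are answered exactly. Player 2's oracle is defined in the same way.

By induction, after $T\le2^k-2$ rounds both players have only mixtures of the strategies with inputs at most $T$. Each player can earn $1-\tau$ against any such mixture by using input $T+1$. The duality gap is therefore at least $2-2\tau$. ∎

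## C Proof of Theorem 5

Order the actions $(\ell,i)\in\{0,\dots,L-1\}\times[m]$ lexicographically, and number them $0,\dots,mL-1$. With $q=1/24$, define
$$A_0\big((\ell,i),(\ell',i')\big)=q^{\ell+\ell'}\Big[(\ell-\ell')^3+\big(1-(\ell-\ell')^2\big)\operatorname{sgn}(i-i')\Big].$$
This matrix is skew-symmetric. Expanding the polynomials shows that its rank is at most $3m+4$.

Fix a column, and consider the rows below the diagonal. Put $\Delta=\ell-\ell'$.

- For $\Delta\in\{0,1\}$, the bracket equals $1$.
- For $\Delta\ge1$, the bracket is nonincreasing in $i$ and is at least $\Delta^3-\Delta^2+1\ge\max\{1,\Delta^3/2\}$.
- For $\Delta\ge1$, the bracket at $\Delta+1$ is at most $(\Delta+1)^3+(\Delta+1)^2\le12\Delta^3$.

Each increment of $\Delta$ also contributes a factor $q$. Hence the entries below the diagonal are nonincreasing down each column, and they lie in $[q^{2L-2},1]$.

Multiply row $j$ and column $j$ by $1-j/(2mL)$. The resulting matrix $A$ is skew-symmetric and has the same rank. Below the diagonal, its entries strictly decrease down each column and lie in $[q^{2L},1]$. Let $A$ be the row player's utility. A rank factorization makes this a polyhedral game of dimension at most $6m+8$.

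Start both players at action $0$. Against a mixture of actions at most $t$, action $t+1$ is strictly better than every later action. Every exact best response is therefore a mixture of actions at most $t+1$. After $T\le mL-2$ rounds, each player can earn at least $q^{2L}$ by playing action $T+1$. ∎

**Remark 1.** The same induction applies to the bigger-number game with utility $\operatorname{sgn}(j-i)-(j-i)/2^{k+1}$ on $k$-bit numbers. Its entries below the diagonal exceed $1/2$, so the social regret is at least $T$ for $T\le2^k-2$.

Represent a number by the indicator vector of its prefixes. This is the sequence form of a player who writes $k$ bits, so $d=\Theta(2^k)$ and the diameter is $\sqrt{2k}$. The sign term is given by the matrix with entry $+1$ at $(w1,w0)$ and $-1$ at $(w0,w1)$ for each string $w$ of length less than $k$. That matrix has norm $1$. The value $j/2^k$ is the inner product with the vector that has entry $2^{-|w|}$ at each string $w$ ending in $1$, and this vector has norm less than $1$. The payoff matrix thus has norm at most $2$. On this game, the regret bound of AFW-ROMD is polynomial in $k=O(\log d)$.

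## D Upper Bound Proofs

### D.1 Proof of Lemma 2

Let $r\le n$ be the dimension of $F$. Measure volume in the affine hull of $F$, using counting measure if $r=0$. Put $\lambda=\tau/(5B)$, and start with $S=F$.

While $\operatorname{vol}S\ge\lambda^r\operatorname{vol}F$, query the centroid $g$ of $S$ and receive an answer $z$. If $\langle g,z\rangle<\gamma(g)-\tau$, then $\sigma(g)<\gamma(g)$, which is outcome (a). Otherwise replace $S$ by
$$\{g'\in S:\langle g',z\rangle\le\gamma(g')-2\tau\}.$$
This set is compact and convex, and it excludes $g$. By the theorem of Grünbaum [1960], a convex subset of a convex body that excludes its centroid has at most a $1-1/e$ fraction of its volume. The loop therefore ends after $O(n\log(1/\lambda))$ calls.

Suppose that it ends without outcome (a). The function $\chi(g)=\max_j\langle g,z_j\rangle-\gamma(g)$ is convex and at most $2B$, and $S=\{g\in F:\chi(g)\le-2\tau\}$. If $\chi(g^*)<-3\tau$ for some $g^*\in F$, then on $(1-\lambda)g^*+\lambda F$ we have
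$$\chi\le-3\tau+\lambda(2B+3\tau)\le-2\tau .$$
This gives $\operatorname{vol}S\ge\lambda^r\operatorname{vol}F$, a contradiction. So (b) holds. ∎

### D.2 Proof of Lemma 3

The claim is invariant under invertible affine maps. By simultaneous diagonalization and a rescaling of the coordinates, we may assume that $E$ has center $-u$ and matrix $\Lambda^{-1}$, and that $E'$ has center $u$ and matrix $\Lambda=\operatorname{diag}(\lambda_j)$. The product of the two sizes is then $1$.

For a direction $a$, put $p=\|\Lambda^{-1}a\|$, $q=\|\Lambda a\|$, and $y=(q-p)/2$. The support function of the convex hull is
$$h(a)=\frac{p+q}2+\big|\langle a,u\rangle+y\big| .$$

First, $h(a)\ge\|\frac12(\Lambda+\Lambda^{-1})a\|$. The hull thus contains an ellipsoid centered at $0$ of size $\prod_j\frac12(\lambda_j+\lambda_j^{-1})$. Every factor is at least $1$. If some $\lambda_j\le1/\sqrt2$, the size exceeds $1.06$, and we are done.

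Second, the Cauchy–Schwarz inequality gives $pq\ge\|a\|^2$, so
$$h(a)^2\ge pq+y^2+(\langle a,u\rangle+y)^2\ge\|a\|^2+\tfrac12\langle a,u\rangle^2 .$$
The hull thus also contains an ellipsoid centered at $0$ of size $\sqrt{1+\|u\|^2/2}$. Since $-u\notin E'$, we have $\|2\Lambda^{-1}u\|>1$. If every $\lambda_j>1/\sqrt2$, then $\|u\|^2>1/8$, and this size exceeds $\sqrt{17/16}>1.03$. ∎

### D.3 Proof of Theorem 6

**The algorithm is well defined.** An ellipsoid with center $z$ and matrix $Q$ is $(t+1)$-admissible for $\mathcal F_t$ exactly when
$$0\preceq Q\preceq\rho_{t+1}I,\qquad\det Q\ge s_{t+1},\qquad\|Qf\|\le\langle f,z\rangle-3\tau(t+1)\quad\text{for all }f\in\mathcal F_t .$$
These constraints are closed and convex in $(z,Q)$. Hence $G$ is compact and convex, and Lemma 2 applies with $B=n$.

In outcome (b), let $Y$ be the convex hull of the answers. Then
$$\min_{g\in F}\ \max_{z\in Y,\ z'\in G}\langle g,z-z'\rangle\ge-3\tau ,$$
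and the minimax theorem provides the pair $(z,z')$ of step 4. In that step, $x_i$ is a mixture of Player $i$'s answers if $\lambda_i>0$, and we take $x_i=x_i^{(0)}$ otherwise. The profiles behind $\mathcal F_t$ lie in $\prod_j\mathcal P_j^{(t)}$, so iteration $t$ is a legal round $t+1$.

**An invariant.** We claim that no point of $\mathcal Z$ is the center of a $t$-admissible ellipsoid for $\mathcal F_t$. This holds for $t=0$ because $s_0>\rho_0^n$.

Assume the claim for $t$. If $G=\emptyset$, it holds for $t+1$. In outcome (a), the vector $g$ strictly separates $\mathcal Z$ from $G$, so it again holds for $t+1$.

In outcome (b), take a $(t+1)$-admissible ellipsoid for $\mathcal F_t$ centered at $z'$, and translate it to $z$. The resulting ellipsoid $E$ lies in
$$P=\{w:\langle f,w\rangle\ge3\tau t\ \text{ for all }f\in\mathcal F_t\}.$$
Suppose that some ellipsoid $E'$ centered in $\mathcal Z$ is $(t+1)$-admissible for $\mathcal F_{t+1}$. Then $E'\subseteq P$. By (1), $\langle f(x),z\rangle=0<3\tau(t+1)$, so $z\notin E'$.

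Lemma 3 now gives an ellipsoid in $\operatorname{conv}(E\cup E')\subseteq P$, centered in $\mathcal Z$, of size at least $1.03\,s_{t+1}=s_t$. The centers of $E$ and $E'$ are within $\sqrt n$ of their midpoint, so its radius is at most $\rho_{t+1}+\sqrt n=\rho_t$. This contradicts the claim for $t$.

**The output.** Suppose that the last application of Lemma 2 had outcome (b). By the minimax theorem, some $z\in\mathcal Z$ would satisfy $\langle f,z\rangle\ge\epsilon-3\tau\ge\epsilon/2$ for all $f\in\mathcal F_T$.

Consider the ball of radius $\epsilon/(4\sqrt n)\le\rho_T$ around $z$. Since $\|f\|\le\sqrt n$, its points satisfy $\langle f,w\rangle\ge\epsilon/4=3\tau T$. Its size is at least $s_T$, by the choice of $T$. The ball is thus $T$-admissible, contrary to the invariant.

So the outcome is (a). The resulting point has $\sigma(g)<\epsilon$, and its distribution is an $\epsilon$-CCE. There are $T+1$ rounds, each with $O(n\log(n/\tau))$ calls per player. Since $n\le2d$, both quantities are $O(d\log(d/\epsilon))$. ∎

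### D.4 Proof of Proposition 1

Let $x^*$ be a Nash equilibrium. For each player, apply Lemma 2 with $\mathcal Z=\mathcal X_i$, $B=1$, and
$$F=\{c\in\operatorname{span}\mathcal X_i:|\langle c,\cdot\rangle|\le1\text{ on }\mathcal X_i\},\qquad\gamma(c)=\langle c,x_i^*\rangle .$$
Outcome (a) is impossible because $x_i^*\in\mathcal X_i$. By (b), the minimax theorem, and the symmetry of $F$, some mixture $\tilde x_i$ of the answers satisfies $|\langle c,\tilde x_i-x_i^*\rangle|\le3\tau$ for all $c\in F$.

With the other strategies fixed, every utility is a linear function of $x_i$ given by a vector in $F$. Replacing $x_i^*$ by $\tilde x_i$ therefore changes any utility by at most $3\tau$. After all $N$ replacements, no player can gain more than $6N\tau$ by deviating. ∎
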